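\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{{\bf x}}
\newcommand{\q}{{\bf q}}
\newcommand{\n}{{\bf n}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{{\mathcal U}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sE}{{\mathsf E}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Microscopic derivation of interfacial diffusion for scaffold molecules in a phase separated lattice gas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

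\begin{abstract}
Scaffold proteins at a synapse are thought to form a condensate that continually exchanges molecules with a surrounding dilute phase. The motion of one molecule is usually modeled by a diffusion equation with a jump condition at the phase boundary. In this paper we derive this model from an interacting particle system. We consider Kawasaki dynamics for any finite-range attractive lattice gas with two coexisting phases, in dimension $d\geq 2$. The initial state is a macroscopic arrangement of the two phases whose excess free energy is of surface order. It need not be stationary. We prove that, under diffusive scaling, a tagged molecule converges to an interfacial diffusion. Its diffusivities are the self-diffusivities of the pure phases, its density jumps by the ratio of the coexisting densities, and the permeability of the interface is infinite. We also prove a law of large numbers for the trajectories of all the molecules. The proof uses no mixing condition or spectral gap estimate, so it applies to the Ising lattice gas at every subcritical temperature. Finally, we treat random droplet patterns, and we derive a reaction-diffusion equation for receptors that are passively carried by the scaffold.
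\end{abstract}

\section{Introduction}

The strength of a synapse depends on the number of receptors held by scaffold proteins in its postsynaptic density (PSD). There is evidence that the scaffolds of both excitatory and inhibitory synapses assemble by liquid-liquid phase separation \cite{Zeng,Bai}. Single particle tracking and fluorescence recovery after photobleaching (FRAP) probe such a condensate by following labeled molecules as they enter and leave it. Interpreting these experiments requires a law of motion for one molecule in a medium that consists of two phases.

Bressloff \cite{Bressloff} proposed interfacial diffusion as a common description of synaptic receptors and scaffold proteins. Let $\calU$ be the region occupied by synapses in a membrane domain $\Omega$. Write $p_-$ and $p_+$ for the density of a molecule inside and outside $\calU$, and $\n$ for the outward normal to $\calU$. In the absence of turnover, the model is
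\begin{subequations}\label{KK}
\begin{align}
&\partial_t p_\pm=D_\pm\nabla^2p_\pm ,\\
&D_+\nabla p_+\cdot\n=D_-\nabla p_-\cdot\n=\kappa[(1-\alpha)p_+-\alpha p_-]\quad\text{on }\partial\calU,
\end{align}
\end{subequations}
with reflection at $\partial\Omega$. Here $\kappa$ is the permeability and $\alpha$ is a directional bias. Starting from a continuum free energy, Bo et al.\ \cite{Bo} obtained the condition $p_-=(\phi_-/\phi_+)p_+$ at a phase boundary, where $\phi_\pm$ are the coexisting volume fractions; see also \cite{Hubatsch}. It was observed in \cite{Bressloff} that this is the case $\kappa=\infty$ of (\ref{KK}), and suggested that it should describe a scaffold protein in a PSD at quasi-equilibrium, including the case of several synapses. However, a continuum description does not resolve the correlations between a molecule and the neighbors that block it. Nor is $\kappa=\infty$ evident, since interfacial resistance has been reported for other condensates \cite{Taylor,Zhang}.

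Rigorous results on labeled particles mainly concern a single phase. In a spatially homogeneous equilibrium state, a tagged particle converges to Brownian motion \cite{KV,DFGW}. Spohn \cite{Spohn} gave a variational formula for its diffusivity and proved positivity for $d\geq2$. Inhomogeneous states of labeled particles were treated for the symmetric simple exclusion process, which has no phase transition, by Quastel, Rezakhanlou and Varadhan \cite{Quastel,Reza,QRV}. Their non-gradient method rests on a spectral gap of order $\ell^{-2}$ in boxes of side $\ell$. Its extension to unlabeled interacting lattice gases by Varadhan and Yau \cite{VY} assumes a mixing condition that excludes phase coexistence. We know of no earlier limit theorem for a tagged particle crossing between coexisting phases of such a gas.

In this paper we prove that (\ref{KK}) with $\kappa=\infty$ is the scaling limit of a tagged molecule in an attractive lattice gas at coexistence. We assume that the gas is initially separated into its two phases and that its excess free energy is of surface order. There are three main difficulties. (i) The effective diffusivities must be identified without a spectral gap. We characterize the closed forms of the tagged process using only ergodicity, by averaging over the choice of tagged molecule in a fixed configuration. (ii) Local equilibrium says nothing about the interface, which occupies a vanishing fraction of the volume. For example, our assumptions allow each droplet to be coated initially by a completely jammed layer. We exclude a resistance by passing the tag from one molecule to the next along lattice lines, at a cost that is polynomial in the thickness of any obstruction. (iii) A state with several droplets is not stationary. We use entropy production to show that the tagged process is asymptotically reversible.

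The paper is organized as follows. In section 2 we define the model and state the main theorem. In section 3 we analyze a tagged molecule in a pure phase. In section 4 we consider multiple condensates in a bounded domain and prove the theorem by passing to the limit in the backward equation. Here we use entropy estimates in the manner of \cite{GPV} and stochastic two-scale convergence in the manner of \cite{ZP}. In section 5 we apply the result to random droplet patterns and to receptor trafficking. Tightness is established in the appendix.

\section{Lattice gas model}

\subsection{Phases and dynamics}

Let $d\geq2$, with $d=2$ corresponding to the postsynaptic membrane. A configuration is an element $\eta\in\{0,1\}^{\Z^d}$, where $\eta_x=1$ if site $x$ holds a scaffold molecule. We write $(\tau_x\eta)_y=\eta_{x+y}$, and call a function local if it depends on finitely many sites. In units of $k_BT$, the energy is
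\begin{equation}
{\mathcal H}(\eta)=-\sum_{\{x,y\}}J(x-y)\eta_x\eta_y-\lambda\sum_x\eta_x ,
\end{equation}
where $J\geq0$ is even and has finite range $r$. Finite-volume Gibbs measures increase stochastically with the boundary condition. Filled and empty boundary conditions give infinite-volume Gibbs measures $\mu_-$ and $\mu_+$, which are translation invariant and ergodic \cite{Georgii}. As in (\ref{KK}), the minus sign labels the dense interior phase. We assume coexistence:
\[
\phi_-=\mu_-[\eta_0]>\mu_+[\eta_0]=\phi_+ .
\]
For a nearest-neighbor coupling $J$, this holds when $\lambda=-dJ$ and the temperature is subcritical. We frequently use the \emph{finite energy} property: changing a bounded number of sites changes a Gibbs weight by a bounded factor.

For a nearest-neighbor bond $b$, let $\eta^b$ be obtained by exchanging the contents of its two sites. The exchange occurs at a rate $c_b(\eta)$. We assume that the rates are translation invariant, depend only on sites within distance $r$ of $b$, vanish exactly when $\eta^b=\eta$, and satisfy detailed balance with respect to ${\mathcal H}$. In particular, the nonzero rates are bounded above and below. Two molecules never swap places directly.

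A \emph{tagged state} is a pair $z=(x,\eta)$ with $\eta_x=1$. Let $z^b=(x^b,\eta^b)$, where $x^b$ is the other endpoint of $b$ if $x\in b$ and that endpoint is empty, and $x^b=x$ otherwise. Set $\Delta_bF(z)=F(z^b)-F(z)$.

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $\Lambda_L=L\Omega\cap\Z^d$. Freeze an arbitrary configuration outside $\Lambda_L$, and let $\pi$ be the resulting Gibbs measure in $\Lambda_L$. On the diffusive time scale, both the gas $\eta(t)$ and the tagged process $Z_t=(X_t,\eta(t))$ have the generator
\begin{equation}
\calL=L^2\sum_{b\subset\Lambda_L}c_b\Delta_b .
\end{equation}
We write $Y_t=X_t/L$, and use $X^x_t,Y^x_t$ for the molecule that starts at $x$. Let $\pi_t=f_t\pi$ be the law of $\eta(t)$. Giving every molecule the weight $L^{-d}$ defines a measure on tagged states,
\begin{equation}
\nu_t[F]=L^{-d}\sum_{x\in\Lambda_L}\pi_t[\eta_xF(x,\eta)],\qquad \frac{d}{dt}\nu_t[F]=\nu_t[\calL F].
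\end{equation}

\subsection{Self-diffusivity and the limiting process}

Define symmetric matrices $D_\pm$ by Spohn's formula \cite{Spohn},
\begin{equation}\label{Dself}
\phi_\pm\,\q\cdot D_\pm\q=\inf_{\psi\text{ local}}\frac12\,\mu_\pm\Big[\eta_0\sum_bc_b\big(\Delta_bF_{\q,\psi}(0,\eta)\big)^2\Big],
\end{equation}
where $F_{\q,\psi}(x,\eta)=\q\cdot x+\psi(\tau_x\eta)$. They are positive definite, as we recover in section 3. They are scalar if the model has the symmetries of the lattice.

Given a measurable set $\calU\subset\Omega$, let $(\phi(\x),D(\x),\mu_\x)$ equal $(\phi_-,D_-,\mu_-)$ for $\x\in\calU$ and $(\phi_+,D_+,\mu_+)$ otherwise. The Dirichlet form
\begin{equation}\label{form}
\int_\Omega\phi\,\nabla v\cdot D\nabla v\,d\x,\qquad v\in H^1(\Omega),
\end{equation}
on $L^2(\phi\,d\x)$ defines a semigroup $P_t$ and a reversible diffusion in $\overline\Omega$ \cite{FOT}. We call this the \emph{interfacial diffusion}, and denote by $\bP_\calU$ its path measure with initial measure $\phi\,d\x$. Its density is the weak solution of
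\begin{equation}\label{forward}
\partial_tp=\nabla\cdot[\phi D\nabla(p/\phi)]
\end{equation}
with no flux through $\partial\Omega$. If $\partial\calU$ is smooth and $D_\pm$ are scalar, this is (\ref{KK}a) together with
\begin{equation}
D_+\nabla p_+\cdot\n=D_-\nabla p_-\cdot\n,\qquad p_-=\frac{\phi_-}{\phi_+}\,p_+\quad\text{on }\partial\calU .
\end{equation}
That is, $\kappa=\infty$ and $\alpha=\phi_+/(\phi_++\phi_-)$.

\subsection{Main result}

We give quasi-equilibrium the following meaning.
\medskip

\noindent(A1) The excess free energy $H_L=\pi[f_0\log f_0]$ satisfies $H_L\leq L^{d-1+o(1)}$.
\medskip

\noindent(A2) The density profile $\rho_L=L^{-d}\sum_{x\in\Lambda_L}\eta_x\delta_{x/L}$ of $\eta(0)$ converges weakly, in probability, to $\phi(\x)d\x$.
\medskip

\noindent Fix $T>0$. Trajectories are regarded as elements of the Skorokhod space on $[0,T]$, and their empirical measure is
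\[
\Theta_L=L^{-d}\sum_{x\in\Lambda_L:\,\eta_x(0)=1}\delta_{Y^x}.
\]

\begin{theorem}\label{main}
Suppose that (A1) and (A2) hold along a sequence $L\to\infty$.

\noindent(i) If $t_LH_L/L^d\to0$, then (A2) also holds for $\eta(t_L)$. In particular, it holds at every fixed time.

\noindent(ii) Suppose that the law of $Z_0$ is at most $C\nu_0$ for a constant $C$, and that $Y_0$ converges in law to $p_0(\x)d\x$. Then $Y$ converges in law to the interfacial diffusion with initial density $p_0$.

\noindent(iii) $\Theta_L$ converges weakly, in probability, to $\bP_\calU$.
\end{theorem}

We make four comments on the statement.
\medskip

\noindent(a) Let $\calU$ be a finite union of Lipschitz domains. Sample $\mu_-$ in $L\calU$ and, independently, $\mu_+$ in the rest of $\Lambda_L$. Then $f_0\leq e^{CL^{d-1}}$, and (A2) follows from the ergodic theorem. Both properties persist if a fixed set of $O(L^{d-1})$ sites is overwritten. Thus the number and shapes of the droplets, and the initial microscopic structure of their boundaries, are arbitrary.
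\medskip

\noindent(b) If $H_L=O(L^{d-1})$, then by (i) the droplets are macroscopically immobile for unscaled times $o(L^3)$. A molecule crosses them in a time of order $L^2$. Hence the multi-synaptic model requires no mechanism for suppressing Ostwald ripening.
\medskip

\noindent(c) In (ii) the choice of molecule may depend on the initial configuration. Part (iii) describes a FRAP experiment: if molecules are labeled according to their initial positions, then the labeled density in a single realization obeys (\ref{forward}) in the limit.
\medskip

\noindent(d) Taking $\psi=0$ in (\ref{Dself}) gives the mean jump rate $\mu_\pm[c_{\{0,e\}}\mid\eta_0=1]$ in a coordinate direction $\q=e$. This is the lattice analog of the mean-field diffusivity $D_0(1-\phi_\pm)$ considered in \cite{Bo,Bressloff}. The true diffusivity is strictly smaller, since the first variation of (\ref{Dself}) in the direction $\psi=c_{\{0,e\}}-c_{\{0,-e\}}$ is $-2\mu_\pm[\eta_0\psi^2]<0$.
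\medskip

Below, $C$ and $\theta$ denote positive constants that may change from line to line. They may depend on the model, on $\Omega$ and $T$, and on test functions.

\section{Tagged molecule in a pure phase}

In this section $(\mu,\phi,D)$ is one of the triples $(\mu_\pm,\phi_\pm,D_\pm)$. Its null sets are preserved by translations and by modifications of finitely many sites.

A \emph{move} is a pair $(z,b)$ with $\eta^b\neq\eta$, and a \emph{path} $\calC$ is a finite sequence of consecutive moves. A \emph{form} is a measurable, translation invariant function $\omega(z,b)$ that vanishes when $\eta^b=\eta$. We abbreviate $\omega((x,\eta),b)$ to $\omega_b(x)$, and write $\omega(\calC)$ for the sum of $\omega$ along $\calC$. Let $\sH$ be the Hilbert space of forms with
\begin{equation}
\|\omega\|^2=\frac12\,\mu\Big[\eta_0\sum_bc_b\,\omega_b(0)^2\Big]<\infty .
\end{equation}
A form is \emph{closed} if, almost surely, $\omega(\calC)=0$ for every path that returns to its initial tagged state. Examples are the displacement $\ell_\q(z,b)=\q\cdot(x^b-x)$ and the increment $\Delta\psi$ of a function $\psi(\tau_x\eta)$. Let $\sE\subset\sH$ be the closure of $\{\Delta\psi:\psi\text{ local}\}$, and let $\Pi$ be the orthogonal projection onto $\sE^\perp$. Equation (\ref{Dself}) then reads
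\begin{equation}\label{Dproj}
\phi\,\q\cdot D\q'=\langle\Pi\ell_\q,\Pi\ell_{\q'}\rangle .
\end{equation}

\subsection{Passing the tag between molecules}

We first show that the dynamics can transfer the tag to another molecule while never straying far from the original configuration. The first step of the proof is a familiar way of moving a particle through a lattice gas, cf.\ \cite{SY}.

\begin{lemma}\label{relabel}
Let $B$ be a lattice box that has at least two sites in each of at least two directions. Suppose that $x,y\in B$ are occupied in $\eta$ and that $B$ contains an empty site. Then there is a path from $(x,\eta)$ to $(y,\eta)$, using only bonds in $B$, along which the configuration differs from $\eta$ at no more than eight sites.
\end{lemma}

\begin{proof}
Consider a tagged state $(w,\zeta)$, an occupied site $s\neq w$ and an empty site $s'$, all in $B$. Since $B\setminus\{w\}$ is connected, it contains a self-avoiding lattice walk from $s$ to $s'$. Let $s=s_1,\ldots,s_k$ be the occupied sites of the walk, in order, and set $s_{k+1}=s'$. Move the molecule at $s_j$ along the walk to $s_{j+1}$, successively for $j=k,\ldots,1$. This \emph{transfer} empties $s$, fills $s'$ and leaves the tag fixed. Each intermediate configuration differs from $\zeta$ at no more than four sites.

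Now take a lattice walk $x=w_0,\ldots,w_n=y$ in $B$. For each $j<n$, we can displace at most one molecule of $\eta$ within $B$ to get a configuration $\zeta_j$ with $w_j$ occupied and $w_{j+1}$ empty. Let $\zeta_j'$ be the result of the jump $w_j\to w_{j+1}$ in $\zeta_j$. Checking the four values of $(\eta_{w_j},\eta_{w_{j+1}})$ shows that $\zeta_j$ and $\zeta_j'$ each differ from $\eta$ at no more than two sites. Set $\zeta'_{-1}=\zeta_n=\eta$. The configurations $\zeta'_{j-1}$ and $\zeta_j$ have the same number of molecules in $B$, and both occupy $w_j$. We can therefore pass from $(w_j,\zeta'_{j-1})$ to $(w_j,\zeta_j)$ by transfers among the at most four sites at which one of them differs from $\eta$. Alternating these transfers with the jumps of the tag gives the path.
\end{proof}

Fix a coordinate direction $e_i$ and a second direction $e_{i'}$. Call $y$ an \emph{anchor} if $I_y=\eta_y(1-\eta_{y+e_i})$ equals one. Let $K_y^+$ and $K_y^-$ be the distances from $y$ to the next and previous anchors on the line $y+\Z e_i$. If $y$ is an anchor and $K_y^+=k$, then Lemma \ref{relabel} gives a path $\calC_y$ from $(y,\eta)$ to $(y+ke_i,\eta)$ in the ladder
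\[
B_{y,k}=\{y+je_i+j'e_{i'}:0\leq j\leq k,\ j'=0,1\}.
\]
We choose it without repeated states, as a translation invariant function of the configuration in the ladder.

Let $A_{y,k}$ be the event that at most $17$ of the sites $y+je_i$, $0\leq j<k$, are anchors. Changing one site affects at most two anchors, so every configuration on $\calC_y$ lies in $A_{y,k}$. By finite energy, each of $\lfloor k/2\rfloor$ disjoint pairs of neighboring sites on the segment forms an anchor with conditional probability bounded below. Hence
\begin{equation}\label{rare}
\mu\big(A_{y,k}\mid\eta\text{ off the segment }[y,y+ke_i]\big)\leq Ce^{-\theta k}.
\end{equation}
In particular, $K_y^\pm$ are almost surely finite.

A given configuration can occur on $\calC_y$ for at most $Ck^8$ starting configurations with $K_y^+=k$, and all of these have comparable weights. Thus every function $G\geq0$ on moves satisfies
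\begin{equation}\label{count}
\mu\big[I_y\one_{\{K_y^+=k\}}G(\calC_y)\big]\leq Ck^8\sum_{x\in B_{y,k}}\sum_{b\subset B_{y,k}}\mu\big[\one_{A_{y,k}}\eta_xc_b\,G((x,\eta),b)\big].
\end{equation}
Both (\ref{rare}) and (\ref{count}) also hold for $\pi$, provided that the segment or the ladder, respectively, lies in $\Lambda_L$.

Define the \emph{slope} $m(\omega)\in\R^d$ of a form by
\begin{equation}
m_i(\omega)=\mu[I_0\,\omega(\calC_0)],
\end{equation}
using anchors in direction $e_i$. Equations (\ref{rare}), (\ref{count}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{slopebound}
\mu\big[I_0|\omega(\calC_0)|\big]\leq C\sum_kk^{10}e^{-\theta k}\|\omega\|\leq C\|\omega\| .
\end{equation}
The shift to the next anchor preserves the measure $I_0\,d\mu$, and Kac's formula gives $\mu[I_0K_0^\pm]=1$. It follows that
\begin{equation}
m=0\ \text{ on }\sE,\qquad m(\ell_\q)=\q .
\end{equation}
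In particular $|\q|\leq C\|\Pi\ell_\q\|$, so $D$ is positive definite.

\subsection{Closed forms}

The next result takes the place of the spectral gap estimate in the non-gradient method. A related approximation problem for the simple exclusion process was solved in \cite{LOV} by a different argument.

\begin{proposition}\label{closed}
If $\omega\in\sH$ is closed and $m(\omega)=0$, then $\omega\in\sE$.
\end{proposition}

\begin{proof}
For occupied sites $x,y$, let $\chi(x,y)=\chi(x,y;\eta)$ be the sum of $\omega$ along a path from $(y,\eta)$ to $(x,\eta)$. A path exists by Lemma \ref{relabel}, and the sum does not depend on its choice. Since $\omega$ is closed, $\chi(x,y)+\chi(y,w)=\chi(x,w)$ and
\begin{equation}\label{commute}
\chi(x^b,y^b;\eta^b)=\chi(x,y;\eta)+\omega_b(x)-\omega_b(y).
\end{equation}

\emph{Step 1: $\chi$ is sublinear.} We argue along the coordinate axes, as is done for the corrector on a percolation cluster \cite{BB}. Let $\hat y$ be the occupied site nearest to $y$, with ties broken lexicographically, and put $S(y)=\chi(\hat y,\hat0)$. Then
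\begin{equation}\label{cocycle}
S(y+y')=S(y)+S(y')\circ\tau_y .
\end{equation}
Let $y_*$ be the first anchor among $0,e_i,2e_i,\ldots$ and set $R=\chi(y_*,\hat0)$. Summing from anchor to anchor gives
\[
S(ke_i)=\sum_{j=0}^{k-1}\big(I_0\,\omega(\calC_0)\big)\circ\tau_{je_i}+R-R\circ\tau_{ke_i}.
\]
By (\ref{slopebound}) and Birkhoff's theorem, $S(ke_i)/k$ converges in probability to a random variable of mean $m_i(\omega)=0$. The difference
\[
S(ke_i)\circ\tau_y-S(ke_i)=S(y)\circ\tau_{ke_i}-S(y)
\]
is tight in $k$, so the limit is invariant under every $\tau_y$. By ergodicity it is zero. Using (\ref{cocycle}) to decompose a general $y$ along the axes, we obtain
\begin{equation}\label{sublinear}
\lim_{n\to\infty}\ \sup_{|y|\leq n+1}\mu\big[\eta_0\eta_y\min(|\chi(0,y)|/n,1)\big]=0 .
\end{equation}

\emph{Step 2: an approximate potential.} Let $g$ be a smooth probability density supported in the unit ball. Set $g_n(y)=g(y/n)/(\phi n^d)$ and $T_n(s)=\max(-n,\min(s,n))$. The function
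\begin{equation}
\psi_n(x,\eta)=\sum_y\eta_y\,g_n(y-x)\,T_n(\chi(x,y;\eta))
\end{equation}
is bounded and translation invariant. We claim that $\Delta\psi_n\to\omega$ weakly in $\sH$.

The map $y\mapsto y^b$ is a bijection between the occupied sites of $\eta$ and of $\eta^b$. Writing $\chi^b_y=\chi(0,y)+\omega_b(0)-\omega_b(y)$ and using (\ref{commute}), we have $\Delta_b\psi_n(0,\eta)=U_b+U_b'$, where
\begin{align*}
U_b&=\sum_y\eta_yg_n(y)\big[T_n(\chi_y^b)-T_n(\chi(0,y))\big],\\
U_b'&=\sum_y\eta_y\big[g_n(y^b-0^b)-g_n(y)\big]T_n(\chi^b_y).
\end{align*}
Since $T_n$ is a contraction, $|U_b|\leq\sum_y\eta_yg_n(y)(|\omega_b(0)|+|\omega_b(y)|)$. Translation invariance and Minkowski's inequality give $\|U\|\leq C\|\omega\|$. If $0\notin b$, at most one term of $U'_b$ is nonzero and $|U_b'|\leq Cn^{-d}$; only $O(n^d)$ such bonds contribute. For the $2d$ bonds containing the origin,
\begin{equation}\label{Uprime}
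|U_b'|\leq Cn^{-d}\sum_{|y|\leq n+1}\eta_y\min(|\chi_y^b|/n,1)\leq C .
\end{equation}
Hence $\Delta\psi_n$ is bounded in $\sH$. It remains to prove convergence in probability on $\{\eta_0=1\}$ for each fixed $b$.

Let $N_b^2=\sum_y\eta_y\omega_b(y)^2$. Translation invariance gives $\mu[c_bN_b^2]\leq2\|\omega\|^2$, so $N_b$ is almost surely finite. Moreover $|\chi^b_y-\chi(0,y)|\leq2N_b$. It follows from (\ref{sublinear}) and the bounds above that $U_b'\to0$. When $n\geq4N_b$, both truncations in $U_b$ are inactive unless $|\chi(0,y)|>n/2$. By (\ref{sublinear}), the total $g_n$-weight of these exceptional sites tends to zero in probability, and each bracket is bounded by $2N_b$. Therefore
\[
U_b=\omega_b(0)\sum_y\eta_yg_n(y)-\sum_y\eta_yg_n(y)\omega_b(y)+o(1)
\]
in probability. The first sum tends to one by the ergodic theorem. The second is at most $Cn^{-d/2}N_b$ in absolute value. This proves the claim.

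\emph{Step 3: localization.} Since $\sE$ is weakly closed, it suffices to show that $\Delta\psi_n\in\sE$. Let $\mu^0=\mu(\cdot\mid\eta_0=1)$, and let ${\mathsf W}$ be the Hilbert space of all functions $\psi(\eta)$ for which
\[
\mu^0[\psi^2]+\frac12\sum_{b\not\ni0}\mu^0\big[c_b(\Delta_b\psi)^2\big]<\infty .
\]
It contains $\psi_n(0,\cdot)$. The bonds containing the origin contribute at most $C\mu^0[\psi^2]$ to $\|\Delta\psi\|^2$, so $\Delta:{\mathsf W}\to\sH$ is bounded. We therefore only need local functions to be dense in ${\mathsf W}$.

Let $\calL_0=\sum_{b\not\ni0}c_b\Delta_b$. If $\psi\in{\mathsf W}$ is orthogonal to every local $h$, then detailed balance gives $\mu^0[\psi(h-\calL_0h)]=0$. Now $\calL_0$ has bounded rates of finite range. Its closure is thus a Feller generator for which local functions form a core \cite[Theorem I.3.9]{Liggett}. The functions $h-\calL_0h$ are consequently uniformly dense in the continuous functions, and $\psi=0$.
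\end{proof}

\begin{corollary}\label{flux}
If $\omega\in\sH$ is closed and orthogonal to $\sE$, then
\[
\langle\omega,\ell_\q\rangle=\phi\,\q\cdot Dm(\omega),\qquad\|\omega\|^2=\phi\,m(\omega)\cdot Dm(\omega).
\]
\end{corollary}

\begin{proof}
Proposition \ref{closed} gives $\omega-\ell_{m(\omega)}\in\sE$. Hence $\omega=\Pi\ell_{m(\omega)}$, and (\ref{Dproj}) applies.
\end{proof}

\section{Multiple condensates in a bounded domain}

We now return to the dynamics in $\Lambda_L$ and assume (A1) and (A2).

\subsection{Quasi-equilibrium estimates}

The entropy satisfies
\[
\frac{d}{dt}\pi[f_t\log f_t]\leq-2L^2\sum_b\pi\big[c_b(\Delta_b\sqrt{f_t})^2\big].
\]
In particular, it never exceeds $H_L$. Integrating in time, factorizing $\Delta_bf_t$ as a difference of squares and using the Cauchy--Schwarz inequality yields
\begin{equation}\label{eps}
\epsilon_L(t):=L^{1-d}\int_0^t\sum_b\pi\big[c_b|\Delta_bf_s|\big]ds\leq C\big(tH_L/L^d\big)^{1/2},
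\end{equation}
with $C$ independent of $t$. We write $\epsilon_L=\epsilon_L(T)$, so that $\epsilon_L\leq L^{-1/2+o(1)}$.

\begin{proof}[Proof of Theorem \ref{main}(i)]
For smooth $a$, let $F=(\rho_L[a]-\int a\phi\,d\x)^2$. Then $|\Delta_bF|\leq CL^{-d-1}$ and
\[
\frac{d}{dt}\pi_t[F]=-\frac{L^2}2\sum_b\pi[c_b\,\Delta_bf_t\,\Delta_bF].
\]
Hence $\pi_{t_L}[F]\leq\pi_0[F]+C\epsilon_L(t_L)\to0$.
\end{proof}

We will use the entropy inequalities
\begin{equation}\label{entropy}
\pi_t[F]\leq H_L+\log\pi[e^F],\qquad\pi_t(A)\leq\frac{H_L+\log2}{\log(1/\pi(A))}.
\end{equation}

\begin{lemma}\label{local}
For every $t\geq0$, local $h$ and $a\in C(\overline\Omega)$,
\[
L^{-d}\sum_{x\in\Lambda_L}a(x/L)\,\pi_t[h\circ\tau_x]\to\int_\Omega a(\x)\mu_\x[h]\,d\x .
\]
\end{lemma}

\begin{proof}
Along a subsequence, the left-hand side converges for all $a$ to $\int ah^*d\x$, for some bounded function $h^*$. Suppose first that $h$ is increasing, and take $a\geq0$ with compact support in $\Omega$. Let $h_n$ be the Gibbs expectation of $h$ in $Q_n=[-n,n]^d$ with filled boundary condition, so that $h_n\to\mu_-[h]$. For fixed large $n$, split the sites $x$ into finitely many sublattices, in each of which the cubes $x+Q_n$ are more than a distance $r$ apart. Under $\pi$, and given the configuration outside the cubes of one sublattice, the variables $h\circ\tau_x$ are independent with means at most $h_n$. By Hoeffding's inequality, for each $\delta>0$,
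\[
\pi\Big(\sum_xa(x/L)(h\circ\tau_x-h_n)>\delta L^d\Big)\leq Ce^{-\theta L^d}.
\]
By (\ref{entropy}), the same event has vanishing probability under $\pi_t$. Thus $h^*\leq\mu_-[h]$ almost everywhere, and similarly $h^*\geq\mu_+[h]$.

For a general $h$ supported on a finite set $B$, both functions $\pm h+M\sum_{y\in B}\eta_y$ are increasing if $M$ is large. By Theorem \ref{main}(i), their limiting densities are $\pm h^*+M|B|\phi$. On $\calU$, the two upper bounds give $h^*=\mu_-[h]$. Off $\calU$, the two lower bounds give $h^*=\mu_+[h]$.
\end{proof}

\begin{lemma}\label{gaps}
Uniformly in $t$, $k$ and $L$,
\begin{equation}\label{gapbound}
\sum_y\pi_t(A_{y,k})\leq C\big(H_L+L^de^{-\theta k}\big),
\end{equation}
where the sum is over those $y$ for which the segment $[y,y+ke_i]$ lies in $\Lambda_L$.
\end{lemma}

\begin{proof}
Divide the sites $y$ into $k+1$ classes according to $y_i$ modulo $k+1$. The segments in one class are disjoint. If a class has $n$ members and $N$ counts the events $A_{y,k}$ that occur in it, then successive conditioning in (\ref{rare}) gives $\log\pi[e^{\theta kN/2}]\leq Cne^{-\theta k/2}$. Apply (\ref{entropy}) with $F=\theta kN/2$ and sum over the classes.
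\end{proof}

\subsection{Inner limit}

Introduce the energy
\begin{equation}
\calE_t(F,G)=\frac{L^2}2\,\nu_t\Big[\sum_bc_b\,\Delta_bF\,\Delta_bG\Big],
\end{equation}
where increments along bonds not contained in $\Lambda_L$ are set to zero. We split $\calE_t(F,F)=\calE_t^{\rm near}(F)+\calE_t^{\rm far}(F)$ according to whether or not $b$ is within distance $\log L$ of the tag. A sequence of functions $v^L=v^L_t(z)$ will be called \emph{admissible} if
\begin{equation}
|v^L|\leq1,\qquad\int_0^T\calE_t(v^L,v^L)\,dt\leq C .
\end{equation}
Inside $\nu_t[\cdot]$, a macroscopic function $a$ is evaluated at $(t,x/L)$ and a local function $h$ at $\tau_x\eta$. Double integrals are over $(t,\x)\in[0,T]\times\Omega$.

\begin{lemma}\label{inner}
Let $v^L$ be admissible. Along a subsequence, there exist a bounded function $v(t,\x)$ and closed forms $\omega=\omega^{t,\x}$ for the phases $\mu_\x$ such that
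\begin{subequations}\label{twoscale}
\begin{align}
\int_0^T\nu_t[a\,h\,v^L]\,dt&\to\iint a\,v\,\mu_\x[\eta_0h],\\
\int_0^T\nu_t[a\,h\,c_{x+b}\,L\Delta_{x+b}v^L]\,dt&\to\iint a\,\mu_\x[\eta_0h\,c_b\,\omega_b(0)]
\end{align}
\end{subequations}
for all continuous $a$, local $h$ and bonds $b$. Moreover,
\begin{equation}\label{lsc}
\iint\|\omega\|^2\leq\liminf_{L\to\infty}\int_0^T\calE_t^{\rm near}(v^L)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{local}, the image of $dt\,\nu_t$ under $(t,z)\mapsto(t,x/L,\tau_x\eta)$ converges weakly to $dt\,d\x\,\eta_0\mu_\x(d\eta)$. The left-hand sides of (\ref{twoscale}) extend to linear functionals of a continuous test function of $(t,\x,\eta)$. By the Cauchy--Schwarz inequality, they are asymptotically bounded by a constant times its $L^2$ norm in the limiting measure. A diagonal argument and the Riesz representation theorem give $\omega$ satisfying (\ref{twoscale}b). They also give a bounded function $V(t,\x,\eta)$ for which the limit in (\ref{twoscale}a) is $\iint a\,\mu_\x[\eta_0hV]$. The same argument applied to finitely many bonds at once, followed by monotone convergence, proves (\ref{lsc}).

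It remains to show that $\omega$ is closed and that $V$ does not depend on $\eta$. Fix a cube $Q$, a pattern $\xi\in\{0,1\}^Q$ with $\xi_0=1$, and a path $\calC$ starting at $(0,\xi)$ whose bonds are more than a distance $r$ from $Q^c$. Let $\one_\xi$ be the indicator of the pattern. If $\tau_x\eta$ equals $\xi$ on $Q$, let $z^\calC$ be the state reached from $z=(x,\eta)$ along the translate of $\calC$. We claim that, for $a\in C_c^\infty((0,T)\times\Omega)$,
\begin{equation}\label{path}
\int_0^T\nu_t\big[a\,\one_\xi\,L\big(v^L(z^\calC)-v^L(z)\big)\big]dt\to\iint a\,\mu_\x[\one_\xi\,\omega(\calC)] .
\end{equation}
Write the difference as a sum over the moves of $\calC$, and let $\eta'$ be the configuration just before a given move. Since $|\Delta_bv^L|\leq2$, replacing the weight $f_t(\eta)$ by $f_t(\eta')$ in that term costs $O(\epsilon_L)$, by (\ref{eps}) and finite energy. Now change variables from $\eta$ to $\eta'$. The ratio of Gibbs weights is a constant determined by $\xi$, and is the same for $\pi$ and $\mu_\pm$. Recentering at the current position of the tag changes $a$ by $O(1/L)$, which is negligible by the energy bound. Applying (\ref{twoscale}b) and undoing the change of variables under $\mu_\x$ proves (\ref{path}).

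If $\calC$ returns to its initial state, then the left-hand side of (\ref{path}) vanishes. There are countably many triples $(Q,\xi,\calC)$, and $Q$ can be enlarged at will. Hence $\omega^{t,\x}$ is closed for almost every $(t,\x)$.

If $\calC$ leads from $(0,\xi)$ to $(y,\xi)$, then dividing (\ref{path}) by $L$ gives $\mu_\x[\one_\xi(V\circ\tau_y-V)]=0$. By Lemma \ref{relabel}, for almost every $\eta$ with $\eta_0=\eta_y=1$, such a path exists in all sufficiently large cubes. Thus $V\circ\tau_y=V$ whenever $0$ and $y$ are occupied. It follows that $V(\tau_{\hat0}\eta)$ is translation invariant, and by ergodicity it is a constant $v(t,\x)$.
\end{proof}

\subsection{Matching across the interface}

We next match the slope of the inner limit $\omega$ with the gradient of the outer limit $v$. The identity holds in the sense of distributions on the whole of $\Omega$, so $v$ has no jump at $\partial\calU$. This is the step that yields $\kappa=\infty$.

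\begin{proposition}\label{match}
In Lemma \ref{inner}, $v\in L^2(0,T;H^1(\Omega))$ and $\nabla v=m(\omega)$.
\end{proposition}

\begin{proof}
Fix $e_i$ and $a\in C_c^\infty((0,T)\times\Omega)$. Set
\[
k_L=\big\lceil(1+H_L/L^{d-1})(\log L)^2\big\rceil=L^{o(1)} .
\]
For large $L$, all segments and ladders below lie in $\Lambda_L$. We evaluate in two ways the limit of $S_L=\sum_{k\leq2k_L}S_{L,k}$, where
\[
S_{L,k}=L^{1-d}\int_0^T\sum_ya(t,y/L)\,\pi_t\Big[I_y\one_{\{K_y^+=k\}}\big(v^L(y+ke_i,\eta)-v^L(y,\eta)\big)\Big]dt .
\]

For fixed $k$, equation (\ref{path}) gives $S_{L,k}\to\iint a\,\mu_\x[I_0\one_{\{K_0^+=k\}}\omega(\calC_0)]$. To control large $k$, note that the two ends of $\calC_y$ have the same configuration. Therefore $f_t(\eta)(v^L(y+ke_i,\eta)-v^L(y,\eta))$ is the sum of $\Delta_b(f_tv^L)$ along $\calC_y$. Apply (\ref{count}), for the measure $\pi$, with
\[
G=|\Delta_b(f_tv^L)|\leq f_t|\Delta_bv^L|+|\Delta_bf_t| .
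\]
A ladder contains $O(k)$ sites and bonds, and each site or bond belongs to $O(k)$ ladders. The second term thus contributes at most $Ck^{10}\epsilon_L$. For the first term we use the Cauchy--Schwarz inequality, the energy bound and (\ref{gapbound}). The result is
\begin{equation}
|S_{L,k}|\leq Ck^{10}\Big(e^{-\theta k}+(H_L/L^d)^{1/2}\Big).
\end{equation}
Since $k_L^{11}(H_L/L^d)^{1/2}\to0$, we may sum over $k$ to obtain
\begin{equation}\label{first}
S_L\to\iint a\,m_i(\omega).
\end{equation}

For the second evaluation we sum by parts along each line. This produces boundary terms at those anchors near the support of $a$ for which $K_y^+$ or $K_y^-$ exceeds $2k_L$. Such an anchor is adjacent to $2k_L$ consecutive sites that are not anchors. These account for at least $k_L$ occurrences of the events $A_{y',k_L}$, and each occurrence is counted at most twice. By (\ref{gapbound}), the expected number of boundary terms is at most
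\begin{equation}
C\big(H_L+L^de^{-\theta k_L}\big)/k_L=o(L^{d-1}).
\end{equation}
Each has size $O(L^{1-d})$, so their total vanishes. Taylor expanding $a$, with an error $O(k_L^2/L)$, gives
\[
S_L=-\sum_{k\leq2k_L}L^{-d}\int_0^T\sum_y\partial_ia(t,y/L)\,\pi_t\big[k\,I_y\one_{\{K_y^-=k\}}v^L(y,\eta)\big]dt+o(1).
\]
The event in the $k$th term implies $A_{y-ke_i,k}$, so this term is bounded by $Ck(e^{-\theta k}+H_L/L^d)$. We may therefore apply (\ref{twoscale}a) term by term. Since $\mu_\x[I_0K_0^-]=1$ in both phases,
\[
S_L\to-\iint v\,\partial_ia .
\]
Comparison with (\ref{first}) shows that $\partial_iv=m_i(\omega)$. This function is square integrable by (\ref{slopebound}) and (\ref{lsc}).
\end{proof}

\subsection{The backward equation}

If $\partial_tv^L+\calL v^L=0$, then $\frac{d}{dt}\nu_t[(v^L)^2]=2\calE_t(v^L,v^L)$, so that
\begin{equation}\label{energy}
\nu_0[(v_0^L)^2]+2\int_0^T\calE_t(v^L,v^L)\,dt=\nu_T[(v^L_T)^2].
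\end{equation}
In particular, solutions of the backward equation with $|v_T^L|\leq1$ are admissible.

\begin{proposition}\label{semigroup}
Let $w\in C(\overline\Omega)$ and $v_t^L(z)=\E_z[w(Y_{T-t})]$. Then, for every $a\in C(\overline\Omega)$,
\begin{equation}\label{strong}
\nu_0[(v_0^L-a)^2]\to\int_\Omega\phi\,(P_Tw-a)^2d\x,\qquad\int_0^T\calE^{\rm far}_t(v^L)\,dt\to0 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $|w|\leq1$ and argue along subsequences. Take $v,\omega$ from Lemma \ref{inner}. We can also suppose that $\nu_0[v_0^La]\to\int\phi\,v^0a\,d\x$ for all continuous $a$, with $v^0$ bounded.

Let $G_t(z)$ be a test function such that $\sum_x\eta_x|\Delta_bG(x,\eta)|\leq C/L$ for every bond. Detailed balance gives
\[
\nu_t[v^L\calL G]+\calE_t(v^L,G)=-\frac{L^{2-d}}4\sum_{x,b}\pi\Big[\eta_xc_b\,\Delta_bf_t\,\big(v^L(z)+v^L(z^b)\big)\Delta_bG\Big].
\]
The time integral of the right-hand side is $O(\epsilon_L)$. Since
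\[
\frac{d}{dt}\nu_t[v^LG]=\nu_t[v^L(\partial_t+\calL)G]+2\calE_t(v^L,G),
\]
it follows that
\begin{equation}\label{weakL}
\nu_T[wG_T]-\nu_0[v_0^LG_0]=\int_0^T\Big(\nu_t[v^L\partial_tG]+\calE_t(v^L,G)\Big)dt+o(1).
\end{equation}

First take $G=L^{-1}a(t,x/L)\psi(\tau_x\eta)$, with $\psi$ local and $a\in C_c^\infty((0,T)\times\Omega)$. Only a bounded number of bonds near the tag contribute to the energy, and on them $L\Delta_bG=a\Delta_b\psi+O(1/L)$. Equations (\ref{weakL}) and (\ref{twoscale}b) give $\iint a\langle\omega,\Delta\psi\rangle=0$. Thus $\omega$ is orthogonal to $\sE$ for almost every $(t,\x)$. By Corollary \ref{flux} and Proposition \ref{match},
\begin{equation}\label{ident}
\langle\omega,\ell_\q\rangle=\phi\,\q\cdot D\nabla v,\qquad\|\omega\|^2=\phi\,\nabla v\cdot D\nabla v .
\end{equation}

Next take $G=a(t,x/L)$ with $a\in C^\infty([0,T]\times\overline\Omega)$. The limit of (\ref{weakL}) is
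\begin{equation}\label{weak}
\int_\Omega\phi\,\big(w\,a(T)-v^0a(0)\big)d\x=\iint\phi\,\big(v\,\partial_ta+\nabla a\cdot D\nabla v\big).
\end{equation}
This is the weak form of the backward equation for (\ref{form}), with terminal value $w$ and initial value $v^0$. Its solution is unique in $L^2(0,T;H^1(\Omega))$ \cite{LM}. Hence $v(t)=P_{T-t}w$ and $v^0=P_Tw$.

Finally, by (\ref{ident}) and the energy identity for $P_t$, the right-hand side of (\ref{energy}) converges to
\[
\int_\Omega\phi\,w^2d\x=\int_\Omega\phi\,(P_Tw)^2d\x+2\iint\|\omega\|^2 .
\]
On the left-hand side, $\liminf\nu_0[(v_0^L)^2]\geq\int\phi(P_Tw)^2d\x$ by weak convergence, and the near part of the energy satisfies (\ref{lsc}). These two lower bounds already account for the whole limit. Therefore $\nu_0[(v_0^L)^2]\to\int\phi(P_Tw)^2d\x$ and the far part of the energy vanishes, which proves (\ref{strong}).
\end{proof}

\subsection{Convergence of trajectories}

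By Theorem \ref{main}(i), the law $\pi_s$ satisfies (A1) and (A2) for every fixed $s$. Proposition \ref{semigroup} therefore applies on any time interval. We show in the appendix that the path measures $\E\Theta_L$, which describe the tagged process started from $\nu_0$, are tight, and that their limits are supported on continuous paths. Fix times $0=t_0<\dots<t_n\leq T$ and continuous functions $w_0,\ldots,w_n$ bounded by one.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The law of $Y$ is at most $C\,\E\Theta_L$, so it is tight. The law of $Z_t$ is at most $C\nu_t$. Consider $\E\prod_jw_j(Y_{t_j})$ and a continuous function $a$. By the Markov property and (\ref{strong}), replacing $w_n(Y_{t_n})$ by $a(Y_{t_{n-1}})$ produces an asymptotic error of at most
\begin{equation}\label{err}
C\,\|P_{t_n-t_{n-1}}w_n-a\|_{L^2(\Omega)} .
\end{equation}
The same bound holds for the interfacial diffusion, because $p_0\leq C\phi$. Since (\ref{err}) can be made arbitrarily small, induction on $n$ proves convergence of the finite-dimensional distributions.
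\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $W_x=\prod_{j<n}w_j(Y^x_{t_j})$ and $v_t^L(z)=\E_z[w_n(Y_{t_n-t})]$. The sum over molecules
\[
M_t=L^{-d}\sum_xW_x\,v_t^L(X_t^x,\eta(t)),\qquad t_{n-1}\leq t\leq t_n,
\]
is a martingale, and
\[
\E(M_{t_n}-M_{t_{n-1}})^2=\E\int_{t_{n-1}}^{t_n}L^2\sum_bc_b\Big(L^{-d}\sum_xW_x\Delta_bv_t^L(X_t^x,\eta(t))\Big)^2dt .
\]
At most $C(\log L)^d$ molecules are within distance $\log L$ of $b$, and there are at most $CL^d$ others. Applying the Cauchy--Schwarz inequality to the two groups separately bounds the variance by
\[
C\int_{t_{n-1}}^{t_n}\Big(L^{-d}(\log L)^d\,\calE_t^{\rm near}(v^L)+\calE^{\rm far}_t(v^L)\Big)dt ,
\]
which vanishes by (\ref{strong}). Hence, in $\Theta_L[\prod_jw_j(Y_{t_j})]=M_{t_n}$, we can again replace $w_n(Y_{t_n})$ by $a(Y_{t_{n-1}})$, with an asymptotic error in mean bounded by (\ref{err}). Induction, starting from (A2), shows that this random variable converges in probability to $\bP_\calU[\prod_jw_j(Y_{t_j})]$.

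Tightness of $\E\Theta_L$ implies tightness of the random measures $\Theta_L$. Any limit is almost surely supported on continuous paths, and agrees with $\bP_\calU$ on a countable determining family of such products. It therefore equals $\bP_\calU$.
\end{proof}

\section{Ostwald ripening and receptor trafficking}

\subsection{Random droplet patterns}

During coarsening, and at equilibrium, the positions of the droplets are random. We write $\phi_\calU$ for the profile $\phi(\x)d\x$ associated with $\calU$, and use $\dist$ for metrics of weak convergence.

\begin{corollary}\label{random}
Suppose that (A1) holds and that the initial profile $\rho_L$ converges in law to $\phi_\calU$, where $\calU$ is a random set. Then $(\rho_L,\Theta_L)$ converges in law to $(\phi_\calU,\bP_\calU)$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$ and a deterministic set ${\mathcal V}$. Let $B_L(\delta)$ be the set of initial configurations for which $\dist(\rho_L,\phi_{\mathcal V})<\delta$, but the conditional probability that $\dist(\Theta_L,\bP_{\mathcal V})>\varepsilon$ exceeds $\varepsilon$. We claim that $\pi_0(B_L(\delta))\to0$ for some $\delta=\delta({\mathcal V})>0$. Otherwise there is a sequence $L\to\infty$, and $\delta_L\to0$, with $\pi_0(B_L(\delta_L))\geq1/\log L$. The law conditioned on $B_L(\delta_L)$ has entropy at most $(H_L+\log2)\log L$. It thus satisfies (A1), and (A2) for the set ${\mathcal V}$. This contradicts Theorem \ref{main}(iii).

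The map $\phi_{\mathcal V}\mapsto\bP_{\mathcal V}$ is continuous. Indeed, weak convergence of indicator functions to an indicator function implies convergence in $L^1$. One can then pass to the limit in (\ref{weak}) and in the energy identity, while tightness follows from the decomposition of \cite{LZ}. We may therefore decrease $\delta({\mathcal V})$ so that the path measure stays within $\varepsilon$ of $\bP_{\mathcal V}$ on the open ball of this radius about $\phi_{\mathcal V}$.

Finitely many of these balls contain $\phi_\calU$ with probability at least $1-\varepsilon$. Couple the initial states so that $\rho_L\to\phi_\calU$ almost surely, and then run the dynamics. The probability that $\dist(\Theta_L,\bP_\calU)>2\varepsilon$ is at most $2\varepsilon+o(1)$.
\end{proof}

For the nearest-neighbor gas in a cube with empty boundary condition, the assumption on the profile follows from the energy bound $H_L=O(L^{d-1})$. We use the large deviation principle that underlies the Wulff construction. Below the critical temperature, the law of $\rho_L$ under $\pi$ satisfies a large deviation principle at speed $L^{d-1}$. Its rate function has compact level sets ${\mathcal K}_M$, and is finite only on profiles $\phi_\calU$ with $\calU$ of finite perimeter. See \cite{CP} together with \cite{Bod05,Bod06} for $d\geq3$, and \cite{Cerf,CM} for $d=2$.

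Suppose that $H_L=O(L^{d-1})$, and let $s_L\geq0$ be arbitrary waiting times. By (\ref{entropy}), for all $M,\delta>0$,
\[
\limsup_{L\to\infty}\pi_{s_L}\big(\dist(\rho_L,{\mathcal K}_M)\geq\delta\big)\leq C/M .
\]
Every subsequential limit of the profile at time $s_L$ is therefore of the form $\phi_\calU$, and Corollary \ref{random} applies to the process started at that time. In other words, however far ripening has progressed, the molecules perform interfacial diffusion in the current pattern of droplets. The same conclusion holds for the equilibrium state obtained by conditioning $\pi$ on any particle-number event of probability at least $e^{-CL^{d-1}}$, which includes the Wulff droplet.

\subsection{Exocytosis and endocytosis}

Suppose that each scaffold molecule can carry one receptor, and that the receptor does not affect the motion. On the diffusive time scale, an unloaded molecule at $x$ acquires a receptor at a rate $\sigma(\tau_x\eta)$, and a loaded molecule loses it at a rate $\gamma(\tau_x\eta)$. Here $\sigma,\gamma\geq0$ are local functions. Initially no molecule is loaded. For local $h$, write $\overline h(\x)=\mu_\x[h\mid\eta_0=1]$.

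\begin{corollary}
Assume (A1) and (A2), and suppose that $\partial\calU$ has Lebesgue measure zero. For each $t$, the empirical density of receptors converges weakly, in probability, to the weak solution of
\begin{equation}\label{RD}
\partial_tu=\nabla\cdot[\phi D\nabla(u/\phi)]-\overline\gamma\,u+\overline\sigma\,(\phi-u),\qquad u(\x,0)=0,
\end{equation}
with no flux through $\partial\Omega$.
\end{corollary}

\begin{proof}
Let $h$ be local and set $F(z)=h(\tau_x\eta)-\overline h(x/L)$, scaled so that $|F|\leq1$. For the tagged process started from $\nu_0$,
\[
\E\Big(\int_0^tF(Z_s)ds\Big)^2=2\int_0^t\int_0^{s'}\nu_s[F\,v_s^{L,s'}]\,ds\,ds',\qquad v_s^{L,s'}(z)=\E_z[F(Z_{s'-s})].
\]
For fixed $s'$, the sequence $v^{L,s'}$ is admissible on $[0,s']$ by (\ref{energy}). Since $\overline h$ is continuous almost everywhere, it can be used as a test function in (\ref{twoscale}a). Every subsequential limit of the inner integral is thus $\iint v\,(\mu_\x[\eta_0h]-\phi\overline h)=0$. By dominated convergence, $\int_0^tF(Z_s)ds\to0$ in mean square. The convergence is uniform on bounded time intervals, because the integrand is bounded.

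Given the motion of the gas, the molecules are loaded independently. The probability that a molecule is loaded at time $t$ is
\[
\int_0^t\sigma_s\exp\Big(-\int_s^t(\sigma_{s'}+\gamma_{s'})ds'\Big)ds ,
\]
with the rates evaluated along its trajectory. By the preceding estimate and an integration by parts, we can replace the rates by $\overline\sigma(Y_s)$ and $\overline\gamma(Y_s)$. The resulting functional of $Y$ is bounded, and continuous $\bP_\calU$-almost everywhere. The conditional variance of the empirical density, tested against a continuous function, is $O(L^{-d})$. Theorem \ref{main}(iii) and reversibility of $\bP_\calU$ now give the limit
\[
u(\x,t)=\phi(\x)\,{\mathbf E}_\x\int_0^t\overline\sigma(Y_s)\exp\Big(-\int_0^s(\overline\sigma+\overline\gamma)(Y_{s'})ds'\Big)ds ,
\]
where ${\mathbf E}_\x$ refers to the interfacial diffusion. This is the Feynman--Kac representation of the solution of (\ref{RD}).
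\end{proof}

Equation (\ref{RD}) has the form of the multi-synaptic receptor model of \cite{Bressloff} with $\kappa=\infty$. In each phase the insertion rate is $\phi\overline\sigma$ and the effective removal rate is $\overline\gamma+\overline\sigma$. One difference is that insertion also takes place within the synapses.

\section{Discussion}

We have shown that interfacial diffusion is the exact large-scale law of a molecule in a phase separated attractive lattice gas at quasi-equilibrium. All of its parameters are determined by the two pure phases. The bias is fixed by their densities, the diffusivities are given by (\ref{Dself}), and the microscopic structure of the phase boundary leaves no trace in the limit. Attractiveness of the interaction was used only to construct the phases and to identify the local statistics in Lemma \ref{local}. Section 3 applies to any ergodic Gibbs measure of a finite-range interaction.

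Within this class of models, a finite permeability cannot survive the scaling limit, even if jumps in interface-like environments are slowed by a large fixed factor. This does not conflict with observations of interfacial resistance \cite{Taylor,Zhang}, because we give no rate of convergence and a large fixed barrier can dominate in a small droplet. A finite limiting $\kappa$ would require an additional ingredient, such as a cytoskeletal fence whose crossing rate vanishes as $L\to\infty$. We have not treated that case. Nor have we treated states with excess free energy of volume order, such as a supersaturated dilute phase, or receptors that modify the interactions between scaffold proteins. Finally, the results do not identify what stabilizes multiple PSDs over long times. They show that single-molecule motion can be determined without an answer to that question.

\appendix
\setcounter{equation}{0}
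\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We prove tightness with a non-stationary version of the forward-backward martingale decomposition of Lyons and Zheng \cite{LZ}. The total mass of $\nu_0$ converges to $\int\phi\,d\x>0$, so we may normalize it to a probability measure.

The law of $Z_t$ is then proportional to $\eta_xf_t(\eta)\pi(\eta)$. For $t>0$, $f_t$ is positive on every communicating class that it charges. By detailed balance, the reversed process $Z_{T-s}$ is a Markov chain that jumps from $z$ to $z^b$ at the rate $L^2c_b(\eta)f_t(\eta^b)/f_t(\eta)$, where $t=T-s$. The forward and reversed drifts of $Y$ are
\[
\beta(z)=L\sum_{b\ni x}c_b(x^b-x),\qquad\widehat\beta_t(z)=L\sum_{b\ni x}c_b\frac{f_t(\eta^b)}{f_t(\eta)}(x^b-x).
\]
Hence
\[
M_t=Y_t-Y_0-\int_0^t\beta(Z_s)ds,\qquad\widehat M_s=Y_{T-s}-Y_T-\int_{T-s}^T\widehat\beta_t(Z_t)dt
\]
are martingales in their respective filtrations, after taking right-continuous versions. Up to a jump of size $1/L$,
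\begin{equation}\label{LZ}
2(Y_t-Y_0)=M_t-(\widehat M_T-\widehat M_{T-t})+\int_0^t(\beta-\widehat\beta_s)(Z_s)\,ds .
\end{equation}

Equation (\ref{eps}) gives $\E\int_0^T|\beta-\widehat\beta_t|(Z_t)dt\leq C\epsilon_L\to0$. The predictable quadratic variation of $M$ grows at a bounded rate. That of $\widehat M$ grows at a rate of at most $C+\sum_{b\ni x}c_b|\Delta_bf_t|/f_t$, and the time integral of the last sum has expectation at most $C\epsilon_L/L$. Both quadratic variations are therefore tight with continuous limits. It follows that both martingales are tight \cite[Theorem VI.4.13]{JS}, and their limits are continuous because the jumps have size $1/L$. By (\ref{LZ}), the same is true of $Y$.

\end{document}
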